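# *Compactness of the Graph Homomorphism Distortion*: When do finitely many reference graphs suffice?

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph homomorphism distortion compares attributed graphs of any order, and its encoding describes a graph by its distances to a family of reference graphs. The known completeness guarantee, however, uses *all* graphs of a given order as references. We ask for which graph classes a *finite* family recovers every distance up to a prescribed error, however large the graphs are. This is a question of compactness. We show that (i) in a broad family of classes, including all classes of bounded shrub-depth, one explicit kind of pattern is the only obstruction, (ii) finite families exist for $H$-free graphs of every bounded clique number exactly when $H$ is an induced subgraph of some $P_4+sP_1$, and (iii) no algorithm decides the question from a finite list of forbidden induced subgraphs, even for bipartite graphs.

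## 1 Introduction

A basic property of a distance in graph learning is whether the graphs it compares form a *compact* space. If they do, finitely many graphs approximate all others. This underlies approximation and generalization results for message-passing networks (Böker et al., 2023; Levie, 2023).

Carrasco et al. (2025) introduced the *graph homomorphism distortion*, a version of the Hausdorff distance between vertex features in which points may only be matched along a homomorphism. They encode a graph by its distances to a reference family. Their completeness result uses all graphs of a given order, while their experiments use a few cycles. For the Hausdorff distance itself, finitely many reference sets determine all distances in a compact region up to any given error. We ask when this survives the restriction to homomorphisms.

**Colored cores: Where features meet structure.** Our question amounts to asking which classes have bounded cores under every vertex coloring. Nešetřil & Ossona de Mendez (2006) proved this for bounded tree-depth. For dense classes, the closest results we know concern vertex-critical graphs, which are special uncolored cores. For each chromatic number, there are finitely many of them among $(P_4+sP_1)$-free graphs (Rzążewski, 2026) and among $P_5$-free graphs that exclude a half graph (Beaton & Cameron, 2026). Such results do not control features. For instance, a bipartite class has at most two vertex-critical graphs, but its colored cores can be arbitrarily large.

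This paper makes the following **contributions**:

- We characterize when finite reference families exist in classes of bounded *triangular depth*, a new parameter that generalizes tree-depth and shrub-depth (Theorem 1).
- We classify the case of one forbidden induced subgraph (Theorem 2). Along the way, both finiteness results above are extended from vertex-critical graphs to all colored cores of bounded clique number.
- We prove that the case of finitely many forbidden induced subgraphs is undecidable, already for bipartite graphs (Theorem 3).

## 2 Background

Graphs are finite, simple and undirected, but need not be connected. We write $u\sim v$ for adjacency and $N(v)$ for the neighborhood of $v$. A graph is *$\mathcal H$-free* if it has no induced subgraph in $\mathcal H$. We write $K_t$ and $P_t$ for the clique and the path on $t$ vertices, and $+$ for disjoint union. The *spider* $S_t$ is the star with $t$ edges, each subdivided once. The *half graph* $H_t$ is the bipartite graph with sides $a_1,\dots,a_t$ and $b_1,\dots,b_t$ in which $a_i\sim b_j\iff i\ge j$.

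Fix a normed space $\mathcal X$ of finite positive dimension. An *attributed graph* is a graph $G$ with an arbitrary map $f_G$ from $V(G)$ to the unit ball of $\mathcal X$. Following Carrasco et al. (2025), let

$$\operatorname{dis}(G,H)=\inf_{\varphi\in\operatorname{Hom}(G,H)}\ \max_{v\in V(G)}\|f_G(v)-f_H(\varphi(v))\|,$$

with $\inf\emptyset=\infty$. Then $\mathrm d_{\rm HD}(G,H)=\max(\operatorname{dis}(G,H),\operatorname{dis}(H,G))$ is an extended pseudo-metric. The *encoding* with respect to a family $\mathcal F$ of attributed graphs is $\Gamma(G)_{\mathcal F}=[\mathrm d_{\rm HD}(F,G)]_{F\in\mathcal F}$. When comparing encodings, we set $|\infty-\infty|=0$.

A *$k$-coloring* is any map $V(G)\to\{1,\dots,k\}$, not necessarily proper. The *core order* of a colored graph is the least number of vertices in the image of a color-preserving endomorphism.

## 3 Precompact Graph Classes

**Definition 1** (Precompactness). A graph class $\mathcal C$ is *precompact* if, for every $\varepsilon>0$, the attributed graphs with underlying graph in $\mathcal C$ can be covered by finitely many $\mathrm d_{\rm HD}$-balls of radius $\varepsilon$.

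We first relate this notion to encodings and to cores. All proofs are in Appendices B and C.

**Lemma 1** (Three views of precompactness). *The following are equivalent.*

1. *$\mathcal C$ is precompact.*
2. *For every $\varepsilon>0$, there is a finite family $\mathcal F$ such that all attributed graphs $G,H$ over $\mathcal C$ satisfy*
$$\mathrm d_{\rm HD}(G,H)-\varepsilon\le\|\Gamma(G)_{\mathcal F}-\Gamma(H)_{\mathcal F}\|_\infty\le \mathrm d_{\rm HD}(G,H).$$
3. *For every $k$, the $k$-colored members of $\mathcal C$ have bounded core order.*

### 3.1 Coronets: Cliques in disguise

Large cliques prevent precompactness. With the help of features, a triangle-free graph can behave like a clique, with a path playing the role of each vertex.

**Definition 2** (Coronet). Let $r\ge0$. An *$r$-coronet of size $n$* in a graph consists of vertices $v_{s,i}$, for $0\le s\le r$ and $1\le i\le n$, such that

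$$v_{s-1,i}\sim v_{s,j}\iff i=j\quad(1\le s\le r),\qquad\quad v_{0,i}\sim v_{r,j}\iff i\ne j.$$

The vertices need not be distinct, and other adjacencies are arbitrary. A class *has bounded coronets* if, for each $r$, the $r$-coronets in its members have bounded size.

A $0$-coronet is a clique. Subdividing a perfect matching of $K_{n,n}$ gives a $2$-coronet. This construction appears in Ganian et al. (2019) as an example of small shrub-depth.

**Proposition 1.** *Every precompact class has bounded coronets.*

### 3.2 Triangular depth and the compactness criterion

The converse fails for paths. We now describe a general setting in which it holds.

**Definition 3** (Triangular depth). A sequence of edges $a_1b_1,\dots,a_nb_n$ of a graph $J$ is *triangular* if $a_ib_j\notin E(J)$ for all $i<j$. The *triangular rank* of $J$ is the largest length of such a sequence.

Let $\mathcal D(m,0)$ be the class of edgeless graphs. A graph $G$ lies in $\mathcal D(m,d+1)$ if it has a subgraph $J$ of triangular rank at most $m$ such that $G-E(J)$ is a disjoint union of members of $\mathcal D(m,d)$. A class has *bounded triangular depth* if it is contained in some $\mathcal D(m,d)$.

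The classes $\mathcal D(m,d)$ increase with $m$ and $d$. Triangular sequences are the semi-ladders of Fabiański et al. (2019) for the non-adjacency relation.

**Proposition 2.** *The following classes have bounded triangular depth:*

1. *the graphs with no path on $t$ vertices as a subgraph;*
2. *every class of bounded shrub-depth;*
3. *the $\{K_t,P_t,H_t,S_t\}$-free graphs.*

**Theorem 1** (Compactness criterion). *A class of bounded triangular depth is precompact if and only if it has bounded coronets.*

For bounded tree-depth, one shrinks a graph by folding one branch onto an identical one. In a dense graph, moving one vertex can force many others to move, so we move all vertices at once. Bounded triangular rank yields a Noetherian topology on a limit graph, and we send each vertex to a suitably generic one. This can only fail when two vertices that must move together are adjacent across different generic copies but not within one copy. That situation produces a coronet.

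### 3.3 One forbidden induced subgraph

**Corollary 1** (Unavoidable subgraphs of large cores). *For every $t$, the $\{K_t,P_t,H_t,S_t\}$-free graphs are precompact. Equivalently, for all $k$ and $t$, every $k$-colored graph of sufficiently large core order contains $K_t$, $P_t$, $H_t$ or $S_t$ as an induced subgraph.*

**Theorem 2** (Dichotomy). *Let $\omega\ge4$. The $H$-free graphs of clique number at most $\omega$ are precompact if and only if $H$ is an induced subgraph of $P_4+sP_1$ for some $s$.*

This is the boundary found by Rzążewski (2026) for vertex-critical graphs of chromatic number at least five. A vertex-critical graph is its own core, and large spiders contain $P_5$. Hence Corollary 1 contains the finiteness statements of both Rzążewski (2026) and Beaton & Cameron (2026) quoted above, though without explicit bounds.

## 4 Forbidden Subgraphs and Their Limits

One might hope to extend Theorem 2 to any finite list of forbidden graphs. No effective extension exists. This holds even for bipartite graphs, where any two graphs with an edge are at finite distance and the question depends entirely on how features are arranged.

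**Theorem 3** (Undecidability). *No algorithm decides, given a finite set $\mathcal H$ of graphs, whether the $\mathcal H$-free bipartite graphs are precompact.*

Braunfeld (2019) proved that the joint embedding and joint homomorphism properties are undecidable for finitely defined classes, using tilings. Our reduction must also control every coloring of every graph in the class. We write computations along paths whose edges lie in large induced matchings, and we store memory pointers as *non-edges* in an otherwise dense graph. An accepting computation yields arbitrarily large colored cores. In the rejecting case, a theorem of Hooper (1966) bounds the length of these paths, and Theorem 1 applies.

## 5 Discussion

Finite reference families exist well beyond bounded tree-depth, including in dense classes defined by one forbidden induced subgraph. Within bounded triangular depth, coronets explain every failure. In general, the existence of such families cannot be decided from a finite list of forbidden subgraphs.

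**Limitations and future work.** The proof of Theorem 1 gives no explicit bound on the size of a reference family. Our positive results hold for all bounded attributes in finite dimension, including structural encodings of this kind. Our negative results choose attributes freely, so a particular encoding may behave better. The classification for bipartite graphs with one forbidden induced subgraph is left open.

---

# Appendix

## A Extended Background

**Ultraproducts.** We take ultraproducts along a fixed non-principal ultrafilter on $\mathbb N$. A set, map, subgraph or family of subgraphs is *internal* if it is an ultraproduct of such objects. We use Łoś's theorem and *countable saturation*: a cover of an internal set by countably many internal sets has a finite subcover (Chang & Keisler, 1990).

**Noetherian spaces.** A topology is *Noetherian* if every union of open sets equals a finite subunion. By Alexander's subbase theorem, it suffices to check this for a subbase. Subspaces and finite products of Noetherian spaces are Noetherian. A Noetherian space is the union of its finitely many *irreducible components*. Within a component, finitely many nonempty relatively open sets always intersect. Our use of such topologies is modeled on the equational theories of Pillay & Srour (1984).

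**Mortality.** A Turing machine with a two-way infinite tape is *mortal* if it halts from every state and every tape content. By compactness of the configuration space, it then halts within a bounded number of steps. Hooper (1966) reduces halting to mortality: from a machine $M'$, one can compute a machine that is mortal if and only if $M'$ halts on the empty tape.

## B Proofs of Compactness Properties

### Proof of Lemma 1

Call two colored graphs *equivalent* if there are color-preserving homomorphisms in both directions. A colored graph is equivalent to the subgraph induced on the image of any color-preserving endomorphism. Also, a graph equivalent to $G_0$ has core order at most $|V(G_0)|$. So Item 3 says that, for each $k$, there are finitely many equivalence classes.

*(3 ⇒ 1).* Partition the unit ball into finitely many cells of diameter less than $\varepsilon$, and color each vertex by the cell of its attribute. Equivalent graphs are at distance less than $\varepsilon$.

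*(1 ⇒ 3).* Represent the $k$ colors by distinct points of the ball, at mutual distance at least $\delta>0$. Graphs at distance less than $\delta$ are equivalent.

*(1 ⇒ 2).* The upper bound is the triangle inequality. Let $\mathcal F$ be a finite $\varepsilon/2$-net. A reference $F$ with $\mathrm d_{\rm HD}(F,G)\le\varepsilon/2$ satisfies $\mathrm d_{\rm HD}(F,H)-\mathrm d_{\rm HD}(F,G)\ge \mathrm d_{\rm HD}(G,H)-\varepsilon$.

*(2 ⇒ 1).* Encodings lie in $([0,2]\cup\{\infty\})^{\mathcal F}$. This set splits into finitely many parts of diameter at most $\varepsilon$, whose preimages have diameter at most $2\varepsilon$. ∎

### Proof of Proposition 1

Given an $r$-coronet of size $n$, color each vertex of the graph by the set of indices $s$ for which it has the form $v_{s,i}$. This uses at most $2^{r+1}$ colors. For fixed $s$, the vertices $v_{s,i}$ have different neighborhoods and are therefore distinct.

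A color-preserving endomorphism maps $v_{s,i}$ to some $v_{s,\rho_s(i)}$. The first condition of Definition 2 forces $\rho_0=\dots=\rho_r$. The second then forces $\rho_0$ to be injective. So the core order is at least $n$, and Lemma 1 applies. ∎

### Proof of Proposition 2

**Item 1.** A depth-first search forest has height less than $t$, and every edge of the graph joins a vertex to an ancestor. A star has triangular rank at most $2$. Deleting the star at the root of a tree separates its subtrees. By induction on the height, the graph lies in $\mathcal D(2,t)$.

**Item 2.** By definition (Ganian et al., 2019), there are $q$ and $d$ such that every graph in the class has the following form. Its vertices are the leaves of a rooted tree, all at depth $d$, and each carries one of $q$ labels. Adjacency depends only on labels and tree distance.

Let $J$ consist of the edges between different subtrees of the root. Suppose $a_1b_1,a_2b_2,a_3b_3$ is triangular in $J$ and all three edges have the same ordered pair of labels. Then each of the pairs $(a_1,b_2)$, $(a_1,b_3)$, $(a_2,b_3)$ lies in a common subtree. Hence so does $(a_2,b_2)$, a contradiction. Thus $J$ has triangular rank at most $2q^2$, and induction places the graph in $\mathcal D(2q^2,d)$.

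**Item 3.** Let $v$ be a vertex, let $A\subseteq N(v)$, and let $B$ be disjoint from $N(v)\cup\{v\}$. Consider a long triangular sequence among the edges between $A$ and $B$. By Ramsey's theorem and the absence of $K_t$, it has a long subsequence in which

- all $a_i$ lie on the same side,
- the $a_i$ are independent, and so are the $b_i$, and
- the pairs $a_ib_j$ with $i>j$ are all edges or all non-edges.

This gives an induced half graph or, together with $v$, an induced spider. So these cuts have triangular rank at most some $m=m(t)\ge2$.

We now use the path argument of Gyárfás (1987), inducting on the clique number. Suppose that all members with smaller clique number than $G$ lie in $\mathcal D(m,d)$. Let $v_1\dots v_i$ be an induced path of $G$. Let $C$ be a connected set disjoint from it, such that $v_i$ has a neighbor in $C$ and $v_1,\dots,v_{i-1}$ have none. We claim that $G[C]\in\mathcal D(m,d+t-i)$.

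Use downward induction on $i$. For $i\ge t-1$, no such configuration exists. Otherwise, delete the edges between $A=C\cap N(v_i)$ and $C\setminus A$. The graph $G[A]$ has smaller clique number than $G$. Each component of $G[C\setminus A]$ has a neighbor $v_{i+1}\in A$, which extends the induced path. The claim follows.

For connected $G$, delete the star at any vertex $v_1$ and apply the claim with $i=1$. One more disjoint union gives $G\in\mathcal D(m,d+t+1)$ in general. ∎

### Proof of Theorem 1

Necessity is Proposition 1. For sufficiency, let $\mathcal C\subseteq\mathcal D(m,d)$ have bounded coronets.

**Step 0: Ladders.** A *ladder* of length $n$ consists of vertices $a_i,b_i$, $1\le i\le n$, with $a_i\sim b_j\iff i\ge j$. We show by induction on $d$ that ladders in $\mathcal D(m,d)$ have bounded length. The case $d=0$ is trivial.

Let $J$ be as in Definition 3. By Ramsey's theorem, we may assume that the edges $a_ib_j$ with $i>j$ are all in $J$ or all outside $J$. The pairs $(a_{2i},b_{2i-1})$ then form a ladder in $J$ or in $G-E(J)$. In the first case, this ladder is a triangular sequence and has length at most $m$. In the second case, it is connected and so lies in one member of $\mathcal D(m,d-1)$.

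**Step 1: The limit graph.** Suppose that $\mathcal C$ is not precompact. By Lemma 1, for some $k$ there are $k$-colored graphs $G_n\in\mathcal C$ of core order at least $n$. Let $\mathbf G$ be their colored ultraproduct, with vertex set $V$. By Łoś's theorem, $\mathbf G$ has no infinite ladder and no infinite $r$-coronet for any $r$.

Call a topology on $V$ *admissible* if it is Noetherian and its open sets are internal. Let $\tau$ be admissible, and let $J$ be an internal subgraph of triangular rank at most $m$. Let $\tau_J$ be generated by $\tau$ and all neighborhoods $N_J(a)$.

Then $\tau_J$ is admissible. Indeed, any union of sets $N_J(a)$ is a union of at most $m$ of them. Otherwise, successive choices $b_j\in N_J(a_j)\setminus\bigcup_{i<j}N_J(a_i)$ give a triangular sequence of length $m+1$. So $\tau_J$ is Noetherian. Its open sets are therefore finite unions of finite intersections of internal sets, and are internal.

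A *constraint* is a pair $(v,O)$ with $v\in O\in\tau$. A *$\tau$-folding* of an internal subgraph $H\subseteq\mathbf G$ is an internal homomorphism $\pi\colon H\to Q$ to a finite graph with the following property:

> For every finite set of constraints $(v,O)$ with $v\in V(H)$, some homomorphism $\sigma\colon Q\to\mathbf G$ satisfies $\sigma(\pi(v))\in O$ for all of them.

A single vertex has a $\tau$-folding. We show that foldings survive both operations in Definition 3.

**Step 2: Disjoint unions.** *If $H$ is the disjoint union of an internal family $(H_i)_{i\in I}$ and every $H_i$ has a $\tau$-folding, then so does $H$.*

For finite $Q$, the space $\operatorname{Hom}(Q,\mathbf G)\subseteq V^{V(Q)}$ is Noetherian. For an irreducible component $W$ and $x\in V(Q)$, let $W_x$ be the closure of $\{\sigma(x):\sigma\in W\}$ in $V$. We claim that an internal homomorphism $\pi$ to $Q$ is a folding exactly when some component $W$ satisfies

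$$\pi^{-1}(x)\subseteq W_x\quad\text{for all }x\in V(Q).\tag{1}$$

If (1) holds, each constraint defines a nonempty open subset of $W$, and finitely many of these intersect. If (1) fails for every $W$, choose for each $W$ a vertex $v\notin W_{\pi(v)}$ and impose the constraint $(v,V\setminus W_{\pi(v)})$. No $\sigma$ satisfies all of these finitely many constraints. This proves the claim.

Taking $V(Q)\subset\mathbb N$, there are countably many pairs $(Q,W)$. Let $I_{Q,W}$ be the set of indices $i$ for which $H_i$ has an internal homomorphism to $Q$ satisfying (1). This set is internal, because the closed sets $W_x$ are. The sets $I_{Q,W}$ cover $I$, so by saturation finitely many of them do.

Assign each $i$ to the first of these sets that contains it. Choose the corresponding homomorphisms coordinatewise in the ultraproduct. Together they form an internal homomorphism from $H$ to a finite disjoint union of graphs $Q$. It satisfies (1) over each summand, so constraints can be met on each summand separately. It is therefore a $\tau$-folding.

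**Step 3: Adding edges.** *Let $J\subseteq H$ be internal subgraphs, where $J$ has triangular rank at most $m$. If $H-E(J)$ has a $\tau_J$-folding $\pi\colon H-E(J)\to Q'$, then $H$ has a $\tau$-folding.*

For each pair of fibers of $\pi$, possibly equal, that is joined by an edge of $J$, fix one such edge $uv$ as a *witness*. Let $Q$ be $Q'$ together with the edges $\pi(u)\pi(v)$ for all witnesses. Then $\pi$ maps $H$ homomorphically to $Q$.

Fix finitely many $\tau$-constraints. Successively choose homomorphisms $\sigma_1,\sigma_2,\ldots\colon Q'\to\mathbf G$ that satisfy them and, for every witness $uv$, also satisfy

$$\sigma_j(\pi(u))\in N_J(v),\qquad \sigma_j(\pi(v))\in N_J\big(\sigma_i(\pi(u))\big)\quad\text{for all }i<j.\tag{2}$$

These are finitely many valid $\tau_J$-constraints. Indeed, $u\in N_J(v)$, and the first condition at stage $i$ gives $v\in N_J(\sigma_i(\pi(u)))$. If a witness had $\pi(u)=\pi(v)$, then (2) would give an infinite clique. So $Q$ has no loops.

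By Ramsey's theorem, pass to a subsequence in which the truth of $\sigma_i(x)\sim\sigma_j(y)$ depends only on $x$, $y$ and on whether $i<j$, $i=j$ or $i>j$. The cases $i<j$ and $i>j$ agree. Otherwise, after possibly exchanging $x$ and $y$, the pairs $(\sigma_{2i}(x),\sigma_{2i-1}(y))$ would form an infinite ladder.

Call an edge $xy$ of $Q$ *loose* if $\sigma_i(x)\sim\sigma_j(y)$ for $i\neq j$, and *tight* otherwise. By (2), the added edges are loose. Thus a tight edge $xy$ belongs to $Q'$ and satisfies

$$\sigma_i(x)\sim\sigma_j(y)\iff i=j.$$

Number the components of the spanning subgraph of tight edges. Let $\nu(x)$ be the number of the component of $x$, and put

$$\sigma(x)=\sigma_{\nu(x)}(x).$$

This map satisfies the given constraints. It preserves all tight edges, and all loose edges between different components.

Suppose it fails to preserve a loose edge $xy$ within a component. Then $\sigma_i(x)\sim\sigma_j(y)\iff i\ne j$. Take a tight path $x=x_0,\dots,x_r=y$. The vertices $v_{s,i}=\sigma_i(x_s)$ form an infinite $r$-coronet, which is impossible. Hence $\sigma\in\operatorname{Hom}(Q,\mathbf G)$, as required.

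**Step 4: Conclusion.** By induction on $e$, every ultraproduct of subgraphs of the $G_n$ lying in $\mathcal D(m,e)$ has a $\tau$-folding for *every* admissible $\tau$. For $e=0$, apply Step 2 to single vertices. For the inductive step, apply the hypothesis and Step 2 with $\tau_J$, and then Step 3.

In particular, $\mathbf G$ has a folding $\pi\colon\mathbf G\to Q$ for the topology generated by its color classes. For each nonempty intersection of a fiber with a color class $O$, impose one constraint $(v,O)$ with $v$ in that intersection. The resulting map $\sigma\circ\pi$ is an internal color-preserving endomorphism with at most $|V(Q)|$ values. By Łoś's theorem, infinitely many $G_n$ have core order at most $|V(Q)|$. This contradicts their choice. ∎

### Proof of Corollary 1

By Proposition 2 and Theorem 1, it suffices to bound coronets. For $r=0$, use the absence of $K_t$. For $r\ge1$, Ramsey's theorem lets us pass from a large $r$-coronet to a large one in which each set $\{v_{s,i}\}_i$ is independent.

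Put $z=v_{0,1}$. For each $j>1$, we have $z\not\sim v_{0,j}$ and $z\sim v_{r,j}$. So some $s$ satisfies $z\not\sim v_{s-1,j}$ and $z\sim v_{s,j}$. Many indices $j$ share the same $s$. Their edges $v_{s-1,j}v_{s,j}$, together with $z$, induce a large spider. ∎

### Proof of Theorem 2

For large $t$, each of $P_t$, $H_t$ and $S_t$ contains an induced $P_4+sP_1$. In $H_t$, take $a_1,a_2,b_1,\dots,b_{s+2}$. In $S_t$, take the center, one full leg, one further neighbor of the center, and the ends of $s$ other legs. Sufficiency now follows from Corollary 1.

For necessity, first suppose that $H$ is not a disjoint union of paths. Then all paths are $H$-free. Color the path $1,\dots,n$ modulo $3$. A color-preserving endomorphism $g$ satisfies $g(u+1)=g(u)+1$, so the core order is $n$.

A disjoint union of paths that is not an induced subgraph of any $P_4+sP_1$ contains an induced $2P_2$. For this case, we use a variant of a construction of Hoàng et al. (2015). On $\{1,\dots,n\}$, join $u<v$ when $v-u\equiv1$ or $2\pmod4$. The residues modulo $4$ form a proper coloring. A color-preserving endomorphism satisfies $g(u)<g(u+1)$, so the core order is $n$.

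It remains to exclude an induced $2P_2$, say with edges $w_1w_3$ and $w_2w_4$. Vertices whose residues differ by $2$ are always adjacent. Vertices with residues $a$ and $a+1$ are adjacent exactly when the former is smaller.

If the four residues are distinct, traverse the cycle of non-edges $w_1w_2w_3w_4$ in the direction of increasing residue. The vertices decrease at every step, which is impossible. Otherwise, we may assume $w_1\equiv w_2$. Each of $w_3,w_4$ is adjacent to exactly one of $w_1,w_2$, so it has residue $w_1\pm1$. Since $w_3\not\sim w_4$, their residues agree. But the neighborhoods of $w_1$ and $w_2$ in one residue class are nested, a contradiction. ∎

## C Proof of the Undecidability Result

We prove Theorem 3. Let $M$ be a Turing machine that may accept, reject or run forever. We may assume that its outcome from the initial state does not depend on the initial tape, since it can mark the visited region and erase each new cell. No algorithm separates the machines that accept from those that reject. By Hooper's theorem, we can compute a machine $T$ that is mortal if and only if $M$ rejects.

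We will compute a finite set $\mathcal H$ such that the $\mathcal H$-free bipartite graphs are precompact if $M$ rejects, and are not precompact if $M$ accepts.

### C.1 Machines as relational structures

We may assume that both heads move at every step and that the initial state of $M$ is not halting. View each machine as a finite control, holding its state and scanned symbol, with two stacks holding the halves of its tape. A *move* specifies the old and new control, a push on one stack, and a pop from the other. There are four stacks in total.

Let $\Sigma$ consist of a letter $\#$ and all pairs formed by a move of $M$ and a move of $T$. Exactly the following successions of letters are *allowed*:

- two pairs whose controls match;
- a pair in which $M$ enters its accepting state, followed by $\#$;
- $\#$, followed by a pair in which $M$ leaves its initial state.

Put $q=4+|\Sigma|$ and identify $\Sigma$ with $\{5,\dots,q\}$. A *model* is a set with binary relations $\to,R_1,\dots,R_q$ satisfying the following axioms, where $j\le4$ ranges over the stacks.

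- **(M1)** Each $x$ satisfies $R_a(x,x)$ for exactly one $a\in\Sigma$, called its letter. If $x\to y$, their letters form an allowed succession.
- **(M2)** If $y$ pushes on stack $j$, then $R_j(y,y)$.
- **(M3)** Suppose that $x\to y$, that $R_j(x,z)$, and that $y$ pops $\alpha$ from stack $j$. Then $z$ pushes $\alpha$ on stack $j$. If also $z'\to z$ and $R_j(z',z'')$, then $R_j(y,z'')$.

Note that $\to$ occurs only in premises and that equality of elements is never used.

**Lemma 2.** *If $M$ rejects, the $\to$-walks in all models have bounded length. If $M$ accepts, there is a model on some $\mathbb Z_t$ in which $x\to x+1$ for all $x$, and every $R_j$ is a partial function.*

*Proof.* Consider a walk $x_1\to\dots\to x_n$ without $\#$. On each stack, match pushes and pops like parentheses. We claim that if the last push on stack $j$ still unmatched after position $i$ is at position $p$, then $R_j(x_i,x_p)$.

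If $x_i$ pushes on this stack, this is (M2). Otherwise, $x_i$ pops and is matched with a push at some $p'>p$. Here $p'$ is the last unmatched push after position $i-1$, and $p$ is the last one after position $p'-1$. Induction and (M3) give the claim.

By (M3), matched pushes and pops therefore carry the same symbol. So the letters describe runs of $M$ and $T$, with initial tapes supplied by the unmatched pops. If $M$ rejects, then $T$ is mortal, which bounds $n$. Moreover, no walk contains $\#$ twice, since consecutive occurrences would enclose an accepting run of $M$. This proves the first statement.

If $M$ accepts in $t-1$ steps, then $T$ is not mortal and also has a run of $t-1$ steps. Give $0$ the letter $\#$, and give $1,\dots,t-1$ the moves of these two runs. For $a\in\Sigma$, let $R_a$ consist of the loops that record these letters. For $j\le4$ and $y\ne0$, let $R_j$ send $y$ to the last unmatched push on stack $j$ among $1,\dots,y$, if there is one. Then (M1)–(M3) hold. ∎

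### C.2 The forbidden subgraphs

Two vertices are *close* if their neighborhoods differ in at most four vertices. A *uniform matching* is an induced matching $x_1y_1,\dots,x_{21}y_{21}$ in which the $x_i$ are pairwise close and the $y_i$ are pairwise close. An edge is *thin* if it lies in a uniform matching. A *thin path* is a path of thin edges, not necessarily induced.

Put $\ell=40(q+1)$. A *block* is a thin path $(v_0,\dots,v_{\ell-1})$ with $v_0\not\sim v_7$ and $v_{14}\not\sim v_{23}$. For blocks $B=(v_i)$ and $B'=(v_i')$, write $B\to B'$ if their concatenation is a thin path. Write $R_j(B,B')$ if $v_{40j}\not\sim v'_{40j+11}$.

Consider the following rules.

- **(G1)** There is no induced $H_6$.
- **(G2)** Every induced matching $x_1y_1,\dots,x_{43}y_{43}$ contains a uniform matching, after renaming ends if needed. Moreover, there are no vertices $z_1,\dots,z_{43}$ with $z_j\sim x_i\iff i\ne j$.
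- **(G3)** Every thin path on $2\ell$ vertices has a block as a subpath, read in one of the two directions. If its first half is a block, so is its second half.
- **(G4)** The blocks form a model.

Every violation persists in an induced subgraph with at most $h$ vertices, where $h$ is computable from $\ell$. For (G2), keep the vertices involved and five distinguishing vertices for each pair that is not close. For (G3) and (G4), keep the paths involved and one uniform matching for each thin edge used. These matchings remain uniform in the subgraph, and the rest of the violation only concerns adjacencies between vertices of the paths.

Let $\mathcal H$ be the set of graphs on at most $h$ vertices that violate a rule. This set is computable, and every $\mathcal H$-free graph satisfies (G1)–(G4).

### C.3 If $M$ rejects, the class is precompact

Let $G$ be bipartite and $\mathcal H$-free. All bounds below are independent of $G$.

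By (G3), a long thin path contains a block near its middle. Repeated use of (G3) in the direction of that block gives a long $\to$-walk. By (G4) and Lemma 2, thin paths thus have bounded length. By Proposition 2, the spanning subgraph of thin edges has bounded triangular depth.

Let $J$ consist of the other edges, and consider a long triangular sequence in $J$. By Ramsey's theorem, we may assume that

- all $a_i$ lie on one side of $G$,
- the pairs $a_ib_j$ with $i<j$ are all thin edges or all non-edges of $G$, and
- the pairs $a_ib_j$ with $i>j$ are all edges or all non-edges of $G$.

If the pairs with $i<j$ are thin, we find a large complete bipartite graph of thin edges, and hence a long thin path. Otherwise, we find a large induced half graph or a large induced matching without thin edges. These contradict (G1) and (G2), respectively. So $J$ has bounded triangular rank, and the class has bounded triangular depth.

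There is no $0$-coronet of size $3$. In an $r$-coronet of size $85$ with $r\ge1$, some $43$ vertices $v_{0,i}$ lie on one side of $G$. Then $x_i=v_{0,i}$, $y_i=v_{1,i}$ and $z_i=v_{r,i}$ violate (G2). By Theorem 1, the class is precompact.

### C.4 If $M$ accepts, the class is not precompact

Take the model on $\mathbb Z_t$ from Lemma 2. Let $\Lambda$ be the natural cycle on $\mathbb Z_{t\ell}$, together with the chords

$$\{x\ell,\ x\ell+7\},\quad\{x\ell+14,\ x\ell+23\}\qquad\text{for all }x\in\mathbb Z_t,$$

$$\{x\ell+40j,\ y\ell+40j+11\}\qquad\text{whenever }R_j(x,y).$$

Every edge joins residues of opposite parity. The chords form a forest of stars, because the $R_j$ are partial functions. Their distinct endpoints are at least seven apart along the cycle. Every cycle of $\Lambda$ contains a whole arc between two such endpoints, so $\Lambda$ has no cycle of length $4$ or $6$.

Write $\bar u$ for the residue of an integer $u$ modulo $t\ell$. Define a bipartite graph $G_n$ on $\{1,\dots,n\}$ by

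$$u\sim v\iff |u-v|=1,\quad\text{or}\quad u-v\text{ is odd and }\bar u\bar v\notin E(\Lambda).$$

Call the edges $\{u,u+1\}$ *steps*, and the residue classes $L_s$ *layers*. Color $G_n$ by its layers. Since only steps join consecutive layers, a color-preserving endomorphism satisfies $g(u+1)=g(u)+1$. So the core order is $n$.

By Lemma 1, it remains to show that $G_n$ is $\mathcal H$-free. We verify the rules in an arbitrary induced subgraph $G$ of $G_n$. From now on, layers and neighborhoods are taken in $G$.

**Two observations.**

**(a)** Suppose that $u$ and $s$ have opposite parity. If $\bar us\in E(\Lambda)$, then $u$ has at most one neighbor in $L_s$. Otherwise, $u$ is adjacent to all of $L_s$. Also, vertices in the same layer are close, since their neighborhoods differ only through steps.

**(b)** An induced matching of size $2p+1$ contains $p$ steps between the same two layers. Indeed, three of its edges that are not steps would give a $6$-cycle in $\Lambda$. Two of its steps lying over disjoint edges of $\Lambda$ would give a $4$-cycle. So at least $2p-1$ of its edges are steps, and these lie over at most two edges of the natural cycle.

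**Rules (G1) and (G2).** By (a), no vertex has two neighbors and a non-neighbor in one layer. In an induced $H_6$, the vertices $a_1,a_2,a_3$ therefore meet at least two layers, and so do $b_4,b_5,b_6$. These triples have opposite parity and no edges between them. This gives a $4$-cycle in $\Lambda$, so (G1) holds.

By (a) and (b), an induced matching of size $43$ contains a uniform matching. Three of its vertices $x_i$ lie in one layer, which rules out the vertices $z_j$. So (G2) holds.

**Long thin paths consist of steps.** Call a layer *large* if it has at least ten vertices. Let $\lambda(s)$ be the set of $\Lambda$-neighbors of $s$ whose layers are large.

Let $uv$ be thin. By (b), a uniform matching containing it has ten steps between two consecutive layers $L_s,L_{s'}$. Both layers are large. Name them so that $s$ has the parity of $u$, and take one of these steps $xy$, with $x\in L_s$.

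Either $u,x$ are close and $v,y$ are close, or $u,y$ are close and $v,x$ are close. In the second case all four vertices have degree at most four, because vertices of opposite parity have disjoint neighborhoods. In both cases,

$$|N(u)\triangle N(x)|\le8,\qquad |N(v)\triangle N(y)|\le8.\tag{3}$$

By (a), this implies

$$\lambda(\bar u)=\lambda(s)\ni s',\qquad\lambda(\bar v)=\lambda(s')\ni s.$$

We call $(s,s')$ a *type* of $uv$.

Now let $P$ be a thin path with an edge $uv$, of type $(s,s')$, that is not a step. Then $\bar u\ne s$, since $\bar v$ is $\Lambda$-adjacent to $s$. Likewise, $\bar v\ne s'$. Distinct vertices of $\Lambda$ have at most one common neighbor, so $\lambda(s)=\{s'\}$ and $\lambda(s')=\{s\}$.

If the next edge $vw$ of $P$ has type $(r,r')$, then $r'\in\lambda(\bar v)=\{s\}$ and $r\in\lambda(r')=\{s'\}$. Continuing in both directions, every vertex of $P$ lies in a layer that is $\Lambda$-adjacent to $s$ or to $s'$, according to its parity. Hence $x$ and $y$ are joined to vertices of $P$ only by steps. By (3), each of $u$ and $v$ has at most ten neighbors on $P$.

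Every vertex of $P$ outside $L_s\cup L_{s'}$ is adjacent to $u$ or $v$, as otherwise $\Lambda$ would contain a $4$-cycle. So there are at most $20$ such vertices. No three consecutive vertices of $P$ lie in $L_s\cup L_{s'}$, since this set induces a graph of maximum degree one. Therefore $P$ has at most $20+2\cdot21=62<\ell$ vertices.

It follows that every thin path on at least $\ell$ vertices is an interval of integers, traversed monotonically.

**Rules (G3) and (G4).** The three kinds of chords have differences $\pm7$, $\pm9$ and $\pm11$ modulo $40$. In a block, $v_0\not\sim v_7$ thus forces $\{v_0,v_7\}=\{b,b+7\}$ with $\ell\mid b$. If the block were decreasing, then $v_{23}=b-16$. The condition $v_{14}\not\sim v_{23}$ would force $b-16\equiv14\pmod{40}$, which is false.

So the blocks are exactly the thin paths $(b,b+1,\dots,b+\ell-1)$ with $\ell\mid b$. This gives (G3). The map sending such a block to $b/\ell\in\mathbb Z_t$ preserves $\to$, and it both preserves and reflects every $R_j$. The axioms use $\to$ only in premises and do not use equality, so they pull back to the blocks. This gives (G4).

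Thus every $G_n$ is $\mathcal H$-free, and the class is not precompact. An algorithm for precompactness would therefore separate accepting machines from rejecting ones, which is impossible. ∎
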